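# ON THE ORDER-UP-TO LEVELS OF OPTIMAL (s, S) POLICIES: UNDER VEINOTT'S CONDITIONS EVERY BOUNDED INTEGER SEQUENCE OCCURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veinott [13] gave conditions, based on unimodality, under which $(s,S)$ inventory policies are optimal. He bounded the optimal parameters and asked how they vary over time. We show that even with stationary data nothing beyond boundedness can be asserted of the order-up-to levels $S_2,S_3,\dots$, where $S_n$ is the level used when $n$ periods remain. Every bounded sequence of integers is the sequence $S_2,S_3,\dots$ of uniquely optimal levels in some stationary model which satisfies his conditions and has bounded integer demands. The set-up cost $K>0$ and the discount factor $0<\alpha\le1$ may be prescribed; $S_1$ and the reorder points are not prescribed.

In these examples the one period cost has a flat piece to the left of its minimum. We prove that this feature cannot be removed. Suppose the cost in a stationary integer model decreases strictly up to its minimum, as it does under Scarf's convexity hypothesis. Then of the $q^k$ words of length $k$ in any $q\ge2$ given levels, at most $(4\sqrt{q-1})^k$ times a polynomial in $k$ occur in $\{S_n\}$. Thus almost every sequence on fifteen or more levels is possible under Veinott's conditions and impossible under Scarf's.

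## 1. Model formulation

A single product is reviewed once per period. Stock levels are integers, delivery is immediate, and shortages are backlogged. The demands are independent copies of a nonnegative integer random variable $D$. Each order costs $K>0$. If the stock after ordering is $y$, the other expected costs of the period are $G(y)$. The discount factor is $\alpha$, $0<\alpha\le1$. None of these data depends on time.

We index by the number $n$ of periods remaining. The least expected cost $f_n(x)$ from initial stock $x$ satisfies $f_0\equiv0$ and

$$J_n(y)=G(y)+\alpha Ef_{n-1}(y-D),\qquad f_n(x)=\min\{J_n(x),\,K+\inf_{y>x}J_n(y)\}.\tag{1}$$

For this model the hypotheses of [13] reduce to the following two, which we assume throughout:

(i) $-G$ is unimodal, that is, $G$ is nonincreasing up to some point and nondecreasing after it;

(ii) $\liminf_{y\to\infty}G(y)>\inf G+\alpha K$ and $\liminf_{y\to-\infty}G(y)>\inf G+K$.

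Condition (i) allows flat pieces, as in footnote 3 of [13].

Let $\underline S$ be the least minimizer of $G$. Let $\underline s$ be the least $y$ with $G(y)\le G(\underline S)+K$, and $\bar S$ the greatest $y$ with $G(y)\le G(\underline S)+\alpha K$. Lemmas 1 and 2 of [13], which hold for integer levels by §4 of that paper, state that

$$J_n(y')-J_n(y)\ge G(y')-G(y)-\alpha K,\qquad y\le y',\tag{2}$$

$$J_n(y')-J_n(y)\le G(y')-G(y),\qquad y\le y'\le\underline S.\tag{3}$$

Put $M_n=\min J_n$. Let $S_n$ be the least minimizer of $J_n$, and $s_n$ the least $y$ with $J_n(y)\le K+M_n$. By (2) and (3), every minimizer of $J_n$ lies in $[\underline S,\bar S]$, and

$$\underline s\le s_n\le\underline S\le S_n\le\bar S,\qquad
f_n(x)=\begin{cases}K+M_n&\text{if }x<s_n,\\ J_n(x)&\text{if }x\ge s_n.\end{cases}\tag{4}$$

Hence it is optimal to order up to $S_n$ when $x<s_n$ and not to order otherwise. We write $H_n=f_n-K-M_n$ for $n\ge1$, and $H_0\equiv0$.

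## 2. The realization of an arbitrary bounded sequence

By (4) the sequence $\{S_n\}$ is bounded. This section proves the converse: any bounded sequence of integers can be $S_2,S_3,\dots$.

Scarf [9] proved the optimality of $(s,S)$ policies for convex $G$. Iglehart [7] bounded $s_n$ and $S_n$ in that case and studied their limiting behavior. Bounds of the form (4) are due to Veinott and Wagner [14], and under (i) to Veinott [13]. In §4 of [13] Veinott raises the question of how the parameters themselves vary over time, and then studies the variation of the bounds in its place.

Later results describe the limit. Hordijk and Tijms [6] show, for a positive discrete demand distribution and no discounting, that $(s_n,S_n)$ is average cost optimal for all large $n$. Feinberg and Liang [5] treat infinite horizon problems with quasiconvex costs. Such theorems leave open how $S_n$ moves among levels which are equally good in the limit. That is the situation in our examples.

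For general finite Markov decision problems, the optimal finite horizon decisions can behave irregularly (Bather [3]). Computing them is EXPTIME-complete when the horizon is written in binary (Balaji et al. [2]); see also [12]. Those constructions choose a transition law for each state and action. Here one demand distribution must serve for all states, and $G$ must satisfy (i). The conclusion is similar in spirit to the indeterminacy theorem of Boldrin and Montrucchio [4] for optimal growth. The method is borrowed from the anti-integrable limit of Aubry and Abramovici [1]: we solve a degenerate system along a prescribed sequence of symbols and show that the solution persists.

The idea is to make all the candidate levels tie in the limit $n\to\infty$. Along a flat piece of $G$, ordering and not ordering also tie in the limit, and the reorder point moves back and forth across this piece. In every third period its position encodes the next three terms of the prescribed sequence. The demand distribution is built so that these three levels are then chosen.

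*The constants.* Let $q\ge2$, and let $\sigma_2,\sigma_3,\dots$ belong to $\{0,\dots,q-1\}$. The letter $a$ will range over this set. Put

$$m=2q^3+3,\quad C=\tfrac12m(m-1),\quad b=(2m-1)q,\quad N=20mq,\quad L=N+q-1.$$

We shall arrange that $\underline s=0$, $\underline S=b$, $\bar S=L$ and $S_n=N+\sigma_n$. Call $\{qz,\dots,qz+q-1\}$ *cell* $z$. For $x\ge0$ let

$$Z(x)=4C-\sum_{c=1}^{m-1}\min(x,c),$$

so that $3C\le Z(x)\le4C$.

Label the triples $\tau=(\tau_0,\tau_1,\tau_2)\in\{0,\dots,q-1\}^3$ with distinct numbers $\ell(\tau)\in\{2,4,\dots,2q^3\}$. For $j=0,1,2$, let $u_{aj}$ be the continuous function on $[0,\infty)$ which is linear between consecutive integers, vanishes on $[0,1]$ and $[m-1,\infty)$, and is given on each interval $[\ell(\tau),\ell(\tau)+1]$ by

$$u_{aj}(x)=\begin{cases}2&\text{if }a\ne\tau_j,\\ 0&\text{if }a=\tau_j,\ j=0,1,\\ 2(x-\ell(\tau))-1&\text{if }a=\tau_j,\ j=2.\end{cases}\tag{5}$$

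Let $\Delta_{aj}(c)=2u_{aj}(c)-u_{aj}(c-1)-u_{aj}(c+1)$. Then $|\Delta_{aj}(c)|\le6$, and for any $\beta$,

$$\sum_{c=1}^{m-1}(1+\beta\Delta_{aj}(c))\min(x,c)=4C-Z(x)+\beta u_{aj}(x),\qquad x\ge0.\tag{6}$$

Indeed, both sides vanish at $0$, are constant on $[m-1,\infty)$, and have the same changes of slope. The common value is $m-1$ at $x=1$ and $C$ at $x=m-1$.

Choose $\delta>0$ and then $\beta\in(0,1/6)$ so small that, for all $a$,

$$\begin{aligned}(1+q\delta)\Big(1-\frac1{10m}\Big)(1+6\beta)&<1-6\beta,\\ (1+a\delta)(1+6\beta)&<(1+(a+1)\delta)(1-6\beta).\end{aligned}\tag{7}$$

We shall also choose large numbers $\rho,\Gamma,\Lambda\ge1$ and a small number $\varepsilon>0$, in that order. Each depends only on $q$, $\alpha$ and its predecessors.

*The trial sequences.* Let $\Pi$ be the set of sequences $\pi=(\pi_2,\pi_3,\dots)$ with $|\pi_n|\le\frac12$, with the product topology. Given $\pi\in\Pi$, put $p_0=1$, and for $t\ge0$ put $\ell_t=\ell(\sigma_{3t+3},\sigma_{3t+4},\sigma_{3t+5})$ and

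$$x_t=\ell_t+\frac{1+\pi_{3t+5}-\pi_{3t+3}}2,\qquad v_t=\frac{p_t}{Z(x_t)+\beta\pi_{3t+3}},\qquad p_{t+1}=v_t\,(Z(x_t)+\beta\pi_{3t+4}).\tag{8}$$

Then

$$\ell_t\le x_t\le\ell_t+1,\qquad \frac1{5C}\le\frac{v_t}{p_t}\le\frac1{2C},\qquad \frac12\le\frac{p_{t+1}}{p_t}\le2.\tag{9}$$

Define $\mu_n=0$ for $n<0$, and

$$\mu_{3t}=\rho p_t,\qquad\mu_{3t+1}=-\rho^{-2}v_t,\qquad\mu_{3t+2}=x_tv_t.$$

Let $\nu_n=\rho^2\max(-\mu_n,0)$. Thus $\nu_{3t+1}=v_t$, and every other $\nu_n$ is zero.

*The demand weights.* Put $\theta=(2m-1+\rho^{-1})v_0$. By (9), $1/(5C)\le\theta\le1$. For $0\le j\le4$ and $0\le r<2m$, define $w_{aj}(r)$ by the table below, in which $\chi_a$ is $0$ for $a=\sigma_2$ and $1$ otherwise.

| $j$ | $0\le r<m$ | $r=m-1+c,\ 1\le c<m$ | $r=2m-1$ |
|---|---|---|---|
| 0 | $1$ | $1+\beta\Delta_{a0}(c)$ | $\rho^{-1}$ |
| 1 | $2C\rho^2/m$ | $1+\beta\Delta_{a1}(c)$ | $\rho^{-3}\theta\,(1+\beta\pi_2+2\beta\chi_a)$ |
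| 2 | $C\rho^2/m$ | $1+\beta\Delta_{a2}(c)$ | $\rho^{-1}$ |
| 3 | $1$ | $\rho^{-1}$ | $\rho^{-2}$ |
| 4 | $1$ | $\rho^{-1}$ | $\rho^{-1}$ |

Define $\kappa_a(z)$ for $0\le z<10m$ by

$$\kappa_a(2mj+r)=\frac{w_{aj}(r)}{(j+1)\Gamma^j}.$$

The first lemma shows that a single set of demand weights produces all $q$ of the vectors $\kappa_a$, up to scale, from the $q$ levels $N+a$.

**LEMMA 1.** *If $\Gamma$ and then $\Lambda$ are large enough, there are numbers $\omega(i)\ge L+1$ for $(10m+1)q\le i\le L$, continuous in $\pi$, with the following property. For each $a$ and each $0\le z<10m$, the sum of $\omega(i)$ over those $i$ for which $N+a-i$ lies in cell $z$ is $\Lambda(1+a\delta)\kappa_a(z)$.*

*Proof.* Let $\bar\kappa(z)$ be obtained like $\kappa_a(z)$, but omitting the terms of the table in which $\beta$ appears explicitly. It does not depend on $a$, and $|\kappa_a(z)/\bar\kappa(z)-1|\le6\beta$. Each row of the resulting table is nonincreasing in $r$. So $\bar\kappa$ is nonincreasing in $z$ when $\Gamma$ is large, and hence

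$$\sum_{z'>z}\bar\kappa(z')\le\Big(1-\frac1{10m}\Big)\sum_{z'\ge z}\bar\kappa(z').$$

Put $T_a(z)=(1+a\delta)\sum_{z'\ge z}\kappa_a(z')$, with $T_a(10m)=0$. From (7),

$$T_{q-1}(z+1)<T_0(z)<T_1(z)<\dots<T_{q-1}(z),\qquad0\le z<10m.$$

Each gap is at least a fixed positive multiple of $\bar\kappa(10m-1)=1/(5\rho\Gamma^4)$.

Define the $\omega(i)$ by requiring that their sum over $(10m+1)q\le i\le N+a-qz$ be $\Lambda T_a(z)$. They are the above gaps multiplied by $\Lambda$, so they are at least $L+1$ for large $\Lambda$. The sum named in the lemma is $\Lambda(T_a(z)-T_a(z+1))$, which completes the proof.

We extend $\omega$ to $\{0,\dots,L\}$ by setting

$$\omega(qi)=\rho^2\quad(m\le i<2m),\qquad\omega(2mq)=\Gamma,$$

and $\omega=0$ at the remaining points. For a function $g$ on $\{0,\dots,L\}$ let

$$(\Omega g)(y)=\sum_{i=0}^y\omega(i)g(y-i).$$

The least point of positive weight is $mq$, so $\Omega^{21}=0$.

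Let $\psi(y)=y-b-\mu_1$ for $b\le y<N$, and $\psi(y)=0$ otherwise. Let $e_0(y)=0$ for $0\le y<b$, and $e_0(y)=\rho-\varepsilon\psi(y)$ for $b\le y\le L$. For $n\ge1$ define

$$e_n(y)=\begin{cases}\min\{0,\ \mu_n+\Omega e_{n-1}(y)\}&\text{if }0\le y<b,\\ \mu_n+\Omega e_{n-1}(y)&\text{if }b\le y\le L.\end{cases}\tag{10}$$

For a suitable $\pi$, the function $\varepsilon^ne_n$ will be the difference between $H_n$ and its limit. Finally, put $\eta_2=\beta\theta\rho^{-2}$ and $\eta_{3t+3}=\eta_{3t+4}=\eta_{3t+5}=\beta v_t$, and let

$$Q_n(a)=\frac{e_n(N+a)}{\Lambda(1+a\delta)\eta_n},\qquad n\ge2.$$

**LEMMA 2.** *If $\rho,\Gamma,\Lambda,1/\varepsilon$ are successively chosen large enough, then for all $\pi\in\Pi$ and $n\ge2$,*

$$|Q_n(\sigma_n)-\pi_n|\le\tfrac14,\qquad Q_n(a)\ge1\quad\text{for }a\ne\sigma_n.$$

*Proof.* We first solve (10). Put $c(r)=\max(r-m+1,0)$. Let $\phi_n$ be the function which is constant on cells and has on cell $r$ the value

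$$\phi_n(r)=\begin{cases}\min\{\mu_n,\ c(r)\nu_{n-1}\}&\text{if }r\le2m-2,\\ \mu_n&\text{if }r\ge2m-1.\end{cases}$$

Note that $|\phi_n|\le|\mu_n|$, and that $\phi_n=0$ for $n<0$.

On the cells $r<m$ every function $\Omega g$ vanishes, so $e_n=-\rho^{-2}\nu_n$ there. It follows that $\Omega e_{n-1}=-c(r)\nu_{n-1}$ on each cell $r\le2m-2$. Thus (10) says that $e_n=\phi_n+\Omega e_{n-1}$. Since $e_0=\phi_0-\varepsilon\psi$,

$$e_n=\sum_{k=0}^{20}\Omega^k\phi_{n-k}-\varepsilon\Omega^n\psi.\tag{11}$$

Write $\Omega=B+V$, where $V$ contains the weights of Lemma 1 and $B$ the others. These operators commute and $V^2=0$, so $\Omega^k=B^k+kVB^{k-1}$. Also, $B$ preserves the property of being constant on cells. By Lemma 1 and (11),

$$\frac{e_n(N+a)}{\Lambda(1+a\delta)}=\sum_{i=0}^{19}(i+1)\sum_{z=0}^{10m-1}\kappa_a(z)(B^i\phi_{n-1-i})(z)+\frac{\big(\sum_{k=0}^{20}B^k\phi_{n-k}-\varepsilon\Omega^n\psi\big)(N+a)}{\Lambda(1+a\delta)},\tag{12}$$

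where the argument $z$ denotes a cell.

Let $z=2mj+r$ with $0\le r<2m$. Then $(B^ig)(z)$ is a sum over paths of $i$ downward steps from cell $z$. A step either has length $2m$ cells and weight $\Gamma$, or has length in $[m,2m-1]$ and weight $\rho^2$. A path has at most $j$ steps of the first kind. If it has exactly $j$, it has at most one step of the second kind. That step has $j+1$ possible positions and $c(r)$ possible lengths, and the path then ends in a cell below $m$.

Consequently the terms of the double sum in (12) which carry no negative power of $\Gamma$ add up to

$$F_a(n)=\sum_{j=0}^4F_{aj}(n-1-j),\qquad F_{aj}(k)=\sum_{r=0}^{2m-1}w_{aj}(r)\big[\phi_k(r)-(j+2)c(r)\nu_{k-1}\big].$$

We evaluate $F_{aj}(k)$ in three cases.

* If $k=3t$, the bracket is $\rho p_t$ for $r=2m-1$ and is zero otherwise.
* If $k=3t+1$, the bracket is $-\rho^{-2}v_t$ for every $r$.
* If $k=3t+2$, the bracket is $v_t[\min(x_t,c(r))-(j+2)c(r)]$, and (6) applies for $j\le2$.

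This gives the following values. Each has an error $O(v_t/\rho)$, with a constant depending only on $q$. The functions $Z$ and $u_{aj}$ are evaluated at $x_t$.

| $j$ | $k=3t$ | $k=3t+1$ | $k=3t+2$ |
|---|---|---|---|
| 0 | $p_t$ | $0$ | $v_t(2C-Z+\beta u_{a0})$ |
| 1 | $0$ | $-2Cv_t$ | $v_t(C-Z+\beta u_{a1})$ |
| 2 | $p_t$ | $-Cv_t$ | $v_t(-Z+\beta u_{a2})$ |
| 3 | $0$ | $0$ | $0$ |
| 4 | $p_t$ | $0$ | $0$ |

Adding and using (8) and (9), we obtain, with errors $O(v_t/\rho)$,

$$\begin{aligned}
F_a(3t+3)&\approx p_t-v_tZ+\beta v_tu_{a0}=\beta v_t(\pi_{3t+3}+u_{a0}),\\
F_a(3t+4)&\approx p_{t+1}-v_tZ+\beta v_tu_{a1}=\beta v_t(\pi_{3t+4}+u_{a1}),\\
F_a(3t+5)&\approx p_t-v_tZ+\beta v_tu_{a2}=\beta v_t(\pi_{3t+3}+u_{a2}).
\end{aligned}$$

For $n=2$ there is no error. The weights $w_{a0}(r)$ add up to $2m-1+\rho^{-1}$, so

$$F_a(2)=F_{a0}(1)+F_{a1}(0)=-\rho^{-2}\theta+\rho^{-2}\theta(1+\beta\pi_2+2\beta\chi_a)=\eta_2(\pi_2+2\chi_a).$$

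By (5) and (8), the last parenthesis in each of these four formulas equals $\pi_n$ if $a=\sigma_n$, and is at least $3/2$ otherwise. Choose $\rho$ so that the errors are at most $\eta_n/16$.

Once $\rho$ is fixed, (9) shows that $\max_{0\le k\le20}|\mu_{n-k}|/\eta_n$ is bounded uniformly in $n$, $\pi$ and $\sigma$. We may therefore choose $\Gamma$ so that the terms of (12) omitted from $F_a(n)$ in the double sum total at most $\eta_n/16$ in absolute value. We then choose $\Lambda$ so that the same is true of the contribution of $\sum B^k\phi_{n-k}$.

Lastly, $\Omega^n\psi=0$ for $n>20$, and $\eta_2,\dots,\eta_{20}$ are bounded away from zero. So the term in $\varepsilon$ is also at most $\eta_n/16$ when $\varepsilon$ is small. This proves the lemma.

**THEOREM 1.** *Let $K>0$ and $0<\alpha\le1$, and let $\sigma_2,\sigma_3,\dots$ be a bounded sequence of integers. There are a function $G$ satisfying* (i), (ii) *and a bounded positive integer demand $D$ such that, for every $n\ge2$, the only minimizer of $J_n$ is $\sigma_n$. The numbers $\underline s,\underline S,\bar S$ and the support of $D$ can be taken to be the same for all sequences with values in a given finite interval.*

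*Proof.* Translating $G$ translates the optimal levels. Multiplying $G$ and $K$ by one positive number leaves them unchanged. It is therefore enough to take $0\le\sigma_n<q$ and $K=\rho$, and to obtain the minimizers $N+\sigma_n$. The further restrictions placed on $\varepsilon$ in (b) and (c) are uniform in $\pi$ and $\sigma$, and we suppose them imposed from the start.

(a) There is a $\pi\in\Pi$ for which

$$e_n(N+\sigma_n)=0,\qquad e_n(N+a)>0\quad(a\ne\sigma_n),\qquad n\ge2.\tag{13}$$

Consider the map which sends $\pi$ to the sequence $\{\pi_n-Q_n(\sigma_n)\}$. By Lemma 2 it carries $\Pi$ into itself. Each of its coordinates is a continuous function of finitely many coordinates of $\pi$. Since $\Pi$ is compact and convex, the Schauder–Tychonoff theorem gives a fixed point. At that point $Q_n(\sigma_n)=0$ for all $n$, and (13) follows from Lemma 2. We fix this $\pi$.

(b) Define

$$P(D=i)=\varepsilon\omega(i)/\alpha\quad(0\le i\le L),$$

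with the remaining probability at $L+1$, and

$$G(y)=\begin{cases}K-e_0(y)+\varepsilon(\mu_1+\Omega e_0(y))&\text{if }0\le y\le L,\\ 2K&\text{otherwise.}\end{cases}\tag{14}$$

For small $\varepsilon$ these data satisfy (i), (ii), with $\underline s=0$, $\underline S=b$, $\bar S=L$ and $G(b)=0$.

The remaining probability is positive for small $\varepsilon$. On $0\le y<b$ the function $G$ has the constant value $K+\varepsilon\mu_1$, which lies in $(0,K)$. On $b\le y\le L$,

$$G(y)/\varepsilon=\Big[\psi(y)+\mu_1+K\sum_{i\le y-b}\omega(i)\Big]-\varepsilon\Omega\psi(y).$$

This vanishes at $y=b$. The bracket increases by at least $1$ at each step from $y-1$ to $y$. For $y<N$ this is because $\psi$ increases by $1$. For $y\ge N$ it is because $\psi$ falls by at most $L$, while $K\omega(y-b)\ge L+1$. Hence, for small $\varepsilon$, $G$ increases strictly on $[b,L]$ and $G(L)\le\alpha K$. This proves (b).

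(c) On $\{0,\dots,L\}$ put $R_n=-e_0+\varepsilon^n(\mu_n+\Omega e_{n-1})$. For small $\varepsilon$, $\min R_n=-K$ for all $n\ge1$, and for $n\ge2$ the minimum is attained only at $N+\sigma_n$.

For $n=1$ this follows from (b), since $R_1=G-K$. Let $n\ge2$. By (9) and (11),

$$|\mu_n+\Omega e_{n-1}(y)|\le C'2^n,$$

where $C'$ does not depend on $n$, $y$, $\pi$, $\sigma$ or $\varepsilon\le1$. For $0\le y<N$, the number $K-e_0(y)$ is either $K$ or $\varepsilon\psi(y)$, and so is at least $\varepsilon/(5C\rho^2)$. If $\varepsilon$ is small, this exceeds $C'(2\varepsilon)^n$ for every $n\ge2$. Thus $R_n(y)>-K$ for $y<N$. At the remaining points $R_n(N+a)=-K+\varepsilon^ne_n(N+a)$, and (13) gives (c).

(d) On $\{0,\dots,L\}$ we have $H_n=-e_0+\varepsilon^ne_n$ for $n\ge0$, and $J_n-K-M_n=R_n$ for $n\ge1$.

The first formula is clear for $n=0$. Suppose it holds for $n-1$. Since $\underline s=0$, the function $H_{n-1}$ vanishes at negative arguments. By (1), $J_n$ therefore differs by a constant on $\{0,\dots,L\}$ from

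$$G+\varepsilon\Omega H_{n-1}=K+\varepsilon\mu_1-e_0+\varepsilon^n\Omega e_{n-1},$$

and so differs by a constant from $R_n$. All minimizers of $J_n$ lie in $[b,L]$, so (c) identifies the constant: $J_n-K-M_n=R_n$.

By (3) and (4), $H_n=\min(R_n,0)$ on $0\le y<b$, and $H_n=R_n$ on $b\le y\le L$. Since $e_0=0$ on the first of these ranges, (10) gives $H_n=-e_0+\varepsilon^ne_n$. This completes the induction.

The theorem follows from (b), (c) and (d).

The reorder points can be read from the sign of $R_n$. At the fixed point $|\pi_n|\le\frac14$, so $\ell_t<x_t<\ell_t+1$, and

$$s_{3t+1}=0,\qquad s_{3t+2}=q(m+\ell_t),\qquad s_{3t+3}=b.$$

Observe also that, for given $q$ and $\alpha$, the data depend on the entire sequence only through $\sigma_2$ and the two real numbers $v_0$ and $\pi_2$.

## 3. Convex costs and the role of the reorder points

The examples above have a flat piece in $G$ and reorder points which never settle. We now show that both features are necessary for a result like Theorem 1. A word of length $k$ is said to *occur* if it equals $(S_{n+1},\dots,S_{n+k})$ for some $n\ge0$.

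The tool is a counting lemma. Its proof uses the device by which McMullen [8] and Seidel [11] bound the number of vertices of a polytope, followed by a dimension count.

**LEMMA 3.** *Let $q\ge2$. For $1\le i\le k$ and $0\le a<q$, let $g_{ia}$ be an affine function of $z\in\mathbb R^d$ and $t_1,\dots,t_{i-1}$. Given $z$, define successively $t_i=\min_ag_{ia}(z,t_1,\dots,t_{i-1})$, and let $\sigma_i$ be the least minimizing $a$. As $z$ varies, the number of words $(\sigma_1,\dots,\sigma_k)$ obtained is at most*

$$2(qk+d+1)^d(q-1)^{d/2}\big(2\sqrt{q-1}\big)^k.\tag{15}$$

*Proof.* For each word obtained choose one $z$ which produces it. Choose a simplex in $\mathbb R^d$ with these points in its interior. Add $a\delta_i$ to $g_{ia}$, taking $\delta_k,\delta_{k-1},\dots,\delta_1>0$ successively small enough. Each chosen point then produces its word with a unique minimizer at every step.

Let $P\subset\mathbb R^{d+k}$ be defined by the $d+1$ inequalities of the simplex and the $qk$ inequalities $t_i\le g_{ia}$. Call the latter $(i,a)$. By a further small change of the constant terms, we may assume that no $d+k+1$ of the inequalities are tight at one point.

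For each of our words $\sigma$, the face of $P$ on which all the $(i,\sigma_i)$ are tight is nonempty and bounded. Choose a vertex $v_\sigma$ of it. Exactly $d+k$ inequalities are tight at $v_\sigma$, namely the $(i,\sigma_i)$ and a set $X_\sigma$ of $d$ others. Their slacks form a system of affine coordinates with origin $v_\sigma$.

Choose a linear function $\varphi$ whose coefficients are nonzero in each of these finitely many coordinate systems. At each $v_\sigma$ select a sign which is carried by at most $(d+k)/2$ of the coefficients. Classify the words by this sign and by $X_\sigma$. There are at most $2(qk+d+1)^d$ classes.

Consider one class. Replacing $\varphi$ by $-\varphi$ if necessary, suppose its sign is negative. Let $I_\sigma$ be the set of $i$ for which the slack of $(i,\sigma_i)$ has a negative coefficient at $v_\sigma$. Suppose another word $\tau$ of the class agrees with $\sigma$ on $I_\sigma$. Since $X_\tau=X_\sigma$, every slack with a negative coefficient at $v_\sigma$ vanishes at $v_\tau$. The two vertices have different tight sets and so are distinct. Hence $\varphi(v_\tau)>\varphi(v_\sigma)$.

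Let $h_\sigma$ be the function on $\{0,\dots,q-1\}^k$ which is $1$ on the words agreeing with $\sigma$ on $I_\sigma$, and $0$ elsewhere. When the class is ordered by $\varphi(v_\sigma)$, the matrix $(h_\sigma(\tau))$ is triangular with unit diagonal. So the $h_\sigma$ are linearly independent.

Each $h_\sigma$ is a product of at most $(d+k)/2$ indicators of events $\tau_i=a$, with distinct $i$. The indicator of $\tau_i=0$ is one minus the sum of the other $q-1$. The $h_\sigma$ therefore lie in a space of dimension at most

$$\sum_{j\le(d+k)/2}\binom kj(q-1)^j\le2^k(q-1)^{(d+k)/2}.$$

Multiplying by the number of classes gives (15).

**THEOREM 2.** *Suppose* (i), (ii) *hold, and let $d=\bar S-\underline s+2$. Fix a set $A$ of $q\ge2$ levels and integers $r_1,\dots,r_k$. The number of words in $A^k$ which occur at some $n$ with $(s_{n+1},\dots,s_{n+k})=(r_1,\dots,r_k)$ is at most* (15).

*Proof.* Levels above $\bar S$ never occur, so we may replace any such members of $A$ by other levels not exceeding $\bar S$. Since $f_n$ is constant on $x<\underline s$, its values on $x\le\bar S$ are given by

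$$z=(f_n(\underline s-1),\dots,f_n(\bar S))\in\mathbb R^d.$$

Suppose the next $k$ reorder points are $r_1,\dots,r_k$. By (1), (4) and induction on $i$, each $J_{n+i}(y)$ with $y\le\bar S$ is an affine function of $z$ and $M_{n+1},\dots,M_{n+i-1}$. Its coefficients do not depend on $n$. If $S_{n+i}\in A$, then $M_{n+i}$ is the minimum of these functions over $y\in A$, and $S_{n+i}$ is the least minimizer. Lemma 3 now applies with $t_i=M_{n+i}$.

**COROLLARY 1.** *Suppose* (i), (ii) *hold and every finite word in some $q\ge2$ levels occurs. Then $s_n$ takes at least $q/(2\sqrt{q-1})$ different values infinitely often. In particular, $s_n$ does not converge if $q\ge3$.*

*Proof.* If $r$ values are taken infinitely often, the sequence $\{s_n\}$ contains at most $r^k+O(1)$ words of length $k$. By Theorem 2, $q^k$ is at most $r^k+O(1)$ times (15). Take $k$th roots and let $k\to\infty$.

**COROLLARY 2.** *Suppose* (i), (ii) *hold and $G$ decreases strictly on $[\underline s,\underline S]$, as it does if $G$ is convex. Then for any set $A$ of $q\ge2$ levels, the number of words in $A^k$ which occur is*

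$$O\big(k^d(4\sqrt{q-1})^k\big),$$

*where $d=\bar S-\underline s+2$ and the constant depends on the model and on $q$.*

*Proof.* By Theorem 2 it suffices to show that $\{s_n\}$ contains $O(2^k)$ words of length $k$. This is clear if $\underline s=\underline S$. Otherwise let $\gamma>0$ be the least of the differences $G(y)-G(y+1)$, $\underline s\le y<\underline S$.

By (3) and (4), $H_n(x)=0$ for $x<s_n$, and $H_n(x)\le-\gamma$ for $s_n<x\le\underline S$. Consequently

$$\max_{\underline s\le x\le\underline S}|H_n(x)-H_{n'}(x)|<\gamma\quad\text{implies}\quad|s_n-s_{n'}|\le1.\tag{16}$$

On the states $\underline s-1,\dots,\bar S$, the $f_n$ are the value iterates of a finite Markov decision problem. Its actions in state $x$ are the levels $y$ with $\max(x,\underline s)\le y\le\bar S$, and its next state is $\max(y-D,\underline s-1)$.

If $\alpha<1$, the iterates converge. If $\alpha=1$, we use the following theorem of Schweitzer and Federgruen [10]: for any undiscounted problem with finitely many states and actions, there are a vector $g$ and an integer $h\ge1$ such that $f_n-ng$ converges along each residue class modulo $h$. Now $H_n(x)=f_n(x)-f_n(\underline s-1)$ lies in $[-K,0]$ for $x\le\underline S$, so $g$ is constant on these states.

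In either case, then, $H_n$ converges on $[\underline s,\underline S]$ along each residue class modulo some $h$. By (16), $s_n$ eventually takes at most two values in each class. Thus $\{s_n\}$ contains at most $h2^k+O(1)$ words of length $k$, as required.

We have $4\sqrt{q-1}<q$ for $q\ge15$. A sequence drawn independently and uniformly from $q$ levels contains every finite word with probability one. Hence, for $q\ge15$, almost every such sequence fails to be $S_2,S_3,\dots$ in every model of §1 with convex $G$. By Theorem 1, each of them is realized under (i), (ii). The sequences of optimal order-up-to levels under Veinott's conditions therefore form a strictly larger class than under Scarf's, although the policies have the same form.

## 4. Applications and extensions

*Planning horizons.* Theorem 3 of [13] and its first corollary give conditions under which the current decision does not depend on the distant future. Theorem 1 shows what can happen in their absence. Take $q=2$, let $I$ be any set of integers $n\ge2$, and start from a stock below $\underline s$. There is a stationary model in which the unique optimal first order is one unit larger for horizons in $I$ than for the other horizons $n\ge2$.

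The first order may thus change infinitely often, or change for the last time at any prescribed horizon $n\ge3$. Meanwhile $K$, $\alpha$, the bounds in (4) and the support of $D$ stay the same. No function of these quantities bounds the horizon after which the first order is constant, even among models where it is eventually constant.

*Finite sequences and perturbed data.* In our examples the $q$ levels tie in the limit, and their cost differences decrease geometrically with $n$. The infinite sequence relies on exact data, but a finite part of it does not.

Fix $n$. The values of $J_2,\dots,J_n$ on $[0,L]$ depend continuously on the demand probabilities and on the values of $G$ on $[0,L]$, as long as (i) is preserved. Their unique minimizers therefore survive small perturbations of these data. In particular the flat piece may be tilted. So every finite sequence of integers is $S_2,\dots,S_n$ in a model whose cost decreases strictly on $[\underline s,\underline S]$. By Corollary 2, however, no one such model exhibits all the words in fifteen given levels.

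*Real stock levels.* Theorem 1 remains true if real order quantities are allowed and the function $G$ of (14) is interpolated linearly. Suppose $J_n$ is concave on each interval $[j,j+1]$ with $j$ an integer, as it is for $n=1$. On that interval

$$f_n(x)=\min\{J_n(x),\ K+\inf_{y\ge j+1}J_n(y)\},$$

and the infimum may be taken over integers. So $f_n$ is concave there. Since $D$ is an integer, the same holds for $J_{n+1}$. By induction the values at the integers are those of (1), and the unique integer minimizer of $J_n$ is its unique real minimizer.

*Remaining questions.* We have not characterized the joint sequences $\{(s_n,S_n)\}$, nor treated sequences which take infinitely many real values. We do not claim that the constant $4$ in Corollary 2, or the number fifteen, is the best possible.
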